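# A short proof of spectral recovery for heterogeneous angular synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-synchronization problem there are $k$ unknown groups of $n$ angles. Each edge of a measurement graph carries either an angle offset from one unidentified group, or an outlier. Cucuringu and Tyagi proved that the top $k$ eigenvectors of the measurement matrix recover the groups, provided the groups are nearly orthogonal. Their proof rests on a deflation argument with recursively defined error terms, and on the Bandeira–van Handel norm inequality.

We give a short proof that needs neither. Each ground truth vector is tested directly as an approximate eigenvector of the data, and the noise is bounded by an elementary count of walks. The only matrix perturbation result we quote is Weyl's inequality. The theorem obtained is stronger than the original. One linear inequality replaces four recursive hypotheses, one of the two error terms disappears, and all constants are explicit.

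## 1 Introduction

Angular synchronization asks for $n$ angles, given noisy values of some of their pairwise differences modulo $2\pi$. Singer [9] proposed to store the measurements as unit complex numbers in a Hermitian matrix $H$, and to read the angles off its leading eigenvector.

Cucuringu and Tyagi [3] introduced a heterogeneous version, called *$k$-synchronization*. Here each measurement comes from one of $k$ groups of angles, and the observer is not told which. This models, for example, molecules with several conformations, or comparisons made by several judges. Their algorithm estimates the $j$th group by the phases of the $j$th eigenvector of $H$. Their main theorem [3, Theorem 2] bounds the correlation of that eigenvector with the truth. A companion result [3, Theorem 1] treats $k=2$ without requiring the groups to be nearly orthogonal. This paper proves both from first principles.

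**Notation.** We write $\langle x,y\rangle=x^*y$. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. The eigenvalues of a Hermitian matrix $X$ are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. For unit vectors $x,y$, let
$$\sin(x,y):=\sqrt{1-|\langle x,y\rangle|^2}=\tfrac1{\sqrt2}\|xx^*-yy^*\|_F .$$
The second expression shows that $\sin(\cdot,\cdot)$ obeys the triangle inequality. Results of [3] are numbered as in the arXiv version.

**Paper outline.** Section 2 describes the model, the earlier work and our two tools. Section 3 treats $k=2$. Section 4, which does not depend on Section 3, proves the main theorem. Section 5 concludes, and the appendices prove the two tools.

## 2 $k$-synchronization: setup, earlier work, & main results

### 2.1 Erdős–Rényi measurement model

We use the model of [3]. Let $2\le k\le n$. Represent the angles $\theta_{l,1},\dots,\theta_{l,n}$ of group $l$ by the unit vector $z_l$ with entries $e^{\iota\theta_{l,i}}/\sqrt n$. Throughout, these vectors are *$\delta$-orthogonal* for some $\delta\in[0,1)$, meaning that $|\langle z_l,z_m\rangle|\le\delta$ for $l\ne m$.

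Fix an edge density $\lambda\in(0,1]$ and probabilities $p_1>\dots>p_k>0$. Put $p_j=0$ for $j>k$, and
$$S:=\sum_{l=1}^k p_l\le 1,\qquad \gamma:=\min_{1\le j\le k}(p_j-p_{j+1}).$$
The Hermitian matrix $H$ has independent entries above the diagonal, given by
$$H_{ij}=\begin{cases} e^{\iota(\theta_{l,i}-\theta_{l,j})}&\text{with probability }p_l\lambda,\quad l=1,\dots,k,\\ \text{uniform on the unit circle}&\text{with probability }(1-S)\lambda,\\ 0&\text{with probability }1-\lambda.\end{cases}\tag{2.1}$$
Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$, in decreasing order of eigenvalue. The choice of a constant diagonal does not affect them, so we take $H_{ii}=\lambda S$. With $R:=H-\mathbb E H$,
$$A:=\frac{H}{n\lambda}=M+\frac{R}{n\lambda},\qquad M:=\sum_{l=1}^k p_lz_lz_l^* .$$

Note that $M=BB^*$, where $B$ has columns $\sqrt{p_l}\,z_l$. Hence the eigenvalues of $M$ are those of the $k\times k$ Gram matrix
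$$\Gamma:=B^*B,\qquad \Gamma_{lm}=\sqrt{p_lp_m}\,\langle z_l,z_m\rangle,\tag{2.2}$$
followed by $n-k$ zeros.

We keep the two noise parameters of [3]. The first is any almost sure upper bound $\bar\sigma>0$ on all $|\mathrm{Re}\,R_{ij}|$ and $|\mathrm{Im}\,R_{ij}|$. The second is
$$C:=\sum_{l=1}^k2p_l\lambda\big[(1-p_l\lambda)^2+\lambda^2(S-p_l)^2\big]+(1-S)\lambda\big[\tfrac12+\lambda^2S^2\big]+(1-\lambda)\lambda^2S^2 .\tag{2.3}$$

### 2.2 Earlier work

**The deflation proof.** The proof in [3] passes from $z_j$ to $v_j$ through the $j$th eigenvector of $\mathbb EH$, in four stages.

1. An induction on $j$ bounds the eigenvalues and eigenvectors of $\mathbb EH$ together, losing a square root at each step (Lemma 4 there).
2. These bounds are converted into spectral gaps, and the Davis–Kahan theorem is applied in three cases (Lemma 5).
3. The real and imaginary parts of $R$ are bounded separately by the inequality of Bandeira and van Handel [1] (Lemma 6).
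4. The two eigenvector estimates are chained (Proposition 2).

He, Reinert, Wipf and Cucuringu [6] later studied the same problem with graph neural networks. We know of no other proof of the theorems of [3].

**Sources of our tools.** Passing from $BB^*$ to $B^*B$ is standard. Lemma 1 below is the classical one-vector residual form of the $\sin\theta$ theorem [4].

Up to constants, Lemma 2 is a special case of [1, Corollary 3.12 and Remark 3.13]. That result is proved by moment comparison with a Gaussian matrix, Slepian's lemma and concentration of measure. Our direct proof uses the trace method, as in Füredi and Komlós [5], and weights each walk as in [1, Lemma 2.5]. Sorting walks by their numbers of visits to each vertex is in the spirit of Seginer [7] and of Sinai and Soshnikov [8]. Counting a class of sequences through the common probability of its members is the method of types [2].

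### 2.3 Two tools

**Lemma 1.** *Let $t_1,\dots,t_n\in\mathbb R$, let $x$ be a unit vector, and let $0\le\eta<g$. Suppose that, for some index $j$,*
$$\max_i|\lambda_i(A)-t_i|\le\eta,\qquad \|Ax-t_jx\|_2\le\eta,\qquad \min_{i\ne j}|t_i-t_j|\ge g .$$
*Then $\sin(v_j,x)\le \eta/(g-\eta)$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *The event*
$$\mathcal E:=\Big\{\|R\|_2\le12\sqrt{2Cn}\Big\}=\Big\{\|A-M\|_2^2\le\frac{288\,C}{n\lambda^2}\Big\}$$
*has probability at least $1-2n\exp\big(-Cn/(6\bar\sigma^2)\big)$.*

*Proof.* See Appendix B. ∎

### 2.4 Summary of contributions

1. We prove the main theorem of [3] without using the eigenvectors of $\mathbb EH$. The eigenvalues of $M$ are within $S\delta$ of the $p_i$, and $Mz_j$ is within $S\delta$ of $p_jz_j$. These two observations and Lemma 1 replace stages 1, 2 and 4 above.
2. We replace stage 3 by a self-contained count that applies directly to the complex matrix $R$.
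3. The result, Theorem 2, has weaker hypotheses and a stronger conclusion than [3, Theorem 2], which we recover as Corollary 1. The same tools give the two-group theorem.

## 3 Bi-synchronization: two groups with arbitrary overlap

### 3.1 Main result

For $k=2$, define
$$D:=\sqrt{(p_1-p_2)^2+4p_1p_2\delta^2},\qquad b_1:=\frac{p_1-p_2}{D},\qquad b_2:=\frac{p_1(1-\delta^2)-p_2}{D}.$$

**Theorem 1.** *Let $k=2$, $\mu\in(0,1/2]$ and $n\ge 288\,C/(\mu\lambda\gamma)^2$. With probability at least $1-2n\exp(-Cn/(6\bar\sigma^2))$,*
$$|\langle v_j,z_j\rangle|^2\ge1-\left(\sqrt{\frac{2\mu}{1-\mu}}+\sqrt{1-b_j}\right)^2,\qquad j=1,2 .$$

We add two comments.

1. This contains [3, Theorem 1]. That theorem has $72(2+\varepsilon)^2\ge288$ in the condition on $n$, and failure probability $3n\exp(-8Cn/(\bar\sigma^2c_\varepsilon))$ for an unspecified $c_\varepsilon$. One may take $c_\varepsilon=48$.
2. Estimate (3.1) below is obtained as in [3, Lemma 1], but our treatment of the noise differs. The proof of [3, Lemma 2] uses $\lambda_2(M)\ge p_2$, which holds only when $z_1\perp z_2$. We avoid that inequality.

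### 3.2 Proof of Theorem 1

Write $\nu_i=\lambda_i(M)$. The $2\times2$ matrix (2.2) gives
$$\nu_1\ge p_1>p_2\ge\nu_2>0,\qquad \nu_1-\nu_2\le D.$$
The corresponding unit eigenvectors $u_1,u_2$ of $M$ span the same plane as $z_1,z_2$. Therefore
$$\begin{aligned}\nu_2+(\nu_1-\nu_2)|\langle u_1,z_1\rangle|^2&=z_1^*Mz_1\ge p_1,\\ \nu_1-(\nu_1-\nu_2)|\langle u_2,z_2\rangle|^2&=z_2^*Mz_2\le p_2+p_1\delta^2,\end{aligned}$$
which yields
$$|\langle u_j,z_j\rangle|^2\ge b_j,\qquad j=1,2.\tag{3.1}$$

Fix $j$ and put $\tau=\sqrt{2\mu/(1-\mu)}$. The claim is trivial unless $\tau+\sqrt{1-b_j}<1$, and in that case $\tau<b_j\le1$. Then $\nu_j$ is at distance at least $\tau\gamma$ from every other eigenvalue of $M$. Indeed $\nu_1-\nu_2\ge\gamma$, and for $j=2$ we also have $\nu_2=u_2^*Mu_2\ge p_2b_2\ge\tau\gamma$.

On the event $\mathcal E$, we have $\|A-M\|_2\le\mu\gamma\le\tau^2\gamma/2$. By Weyl's inequality, Lemma 1 applies with $t_i=\nu_i$, $x=u_j$, $g=\tau\gamma$ and $\eta=\tau^2\gamma/2$. It gives $\sin(v_j,u_j)\le\tau/(2-\tau)\le\tau$. By (3.1) and the triangle inequality, $\sin(v_j,z_j)\le\tau+\sqrt{1-b_j}$. ∎

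## 4 $k$-synchronization: any number of groups

### 4.1 Main result

**Theorem 2.** *Let $\mu\in(0,1/2]$, and suppose that*
$$S\delta\le\frac{\mu\gamma}{2},\qquad n\ge\frac{1152\,C}{\mu^2\lambda^2\gamma^2}.\tag{4.1}$$
*With probability at least $1-2n\exp(-Cn/(6\bar\sigma^2))$,*
$$|\langle v_j,z_j\rangle|^2\ge1-\Big(\frac{\mu}{1-\mu}\Big)^2\qquad\text{for all }j=1,\dots,k .$$

The next definitions come from [3], and are needed only to state the original theorem. Let $S_m=p_1+\dots+p_m$, with $S_0=0$. Set
$$\psi_1=\frac{p_2(k-1)\delta}{p_1-p_2},\qquad \psi_j=C_j\sqrt{\psi_{j-1}}\quad(2\le j\le k).$$
For $2\le j\le k$, the constants are
$$\begin{aligned}
C_j&=\frac{\sqrt2\,p_{j+1}(k-1)+4\sqrt2\big[2S_{j-1}+\sqrt2(j-1)(j-2)(p_1-p_j)+\frac{j-1}2\big(p_2(k-1)-2p_{j+1}\big)\big]}{p_j-p_{j+1}},\\
E_j&=4\sqrt2S_{j-2}+8(j-2)(j-3)(p_1-p_{j-1})+4\sqrt2p_2(k-1)(j-2)\\&\qquad+4(j-1)(p_1-p_{j+1})+p_{j+1}(k-1),\\
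\widetilde E&=4\sqrt2S_{k-1}+8(k-1)(k-2)(p_1-p_k)+4\sqrt2p_2(k-1)^2 .
\end{aligned}$$

**Corollary 1** (Theorem 2 of [3]). *Let $\mu\in(0,1/2]$ and $\varepsilon\in(0,1/2)$. Assume that*

1. *$\delta\le\sqrt{2\psi_j}\le\frac12$ for $1\le j\le k-1$;*
2. *$\psi_1\le\dots\le\psi_{k-1}$;*
3. *$\psi_j\le\mu^2\big(\frac{p_j-p_{j+1}}{2E_{j+1}}\big)^2$ for $1\le j\le k-2$;*
4. *$\psi_{k-1}\le\mu^2\min\big\{\big(\frac{p_k}{2\widetilde E}\big)^2,\big(\frac{p_{k-1}-p_k}{2E_k}\big)^2\big\}$.*

*If $n\ge288(2+\varepsilon)^2C/(\mu\lambda\gamma)^2$, then with probability at least $1-3n\exp(-8Cn/(\bar\sigma^2c_\varepsilon))$,*
$$|\langle v_j,z_j\rangle|^2\ge1-\Big(\sqrt{\psi_j}+\frac{\mu}{1-\mu}\Big)^2\qquad\text{for all }j=1,\dots,k.$$
*One may take $c_\varepsilon=48$.*

The two statements compare as follows.

1. The term $\sqrt{\psi_j}$ can be deleted from Corollary 1, and so can condition 1.
2. Cucuringu and Tyagi suspected that their requirement on $\delta$ was too strict, and Theorem 2 confirms this. Since $C_j\ge1$, condition 1 forces $\delta^2\le2\psi_1\le2\cdot8^{-2^{k-2}}$, which is doubly exponentially small in $k$. When $p_l$ is proportional to $k+1-l$, for instance, (4.1) asks only for $\delta\le\mu/(k(k+1))$.

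### 4.2 Proof of Theorem 2

Work on the event $\mathcal E$ of Lemma 2. There (4.1) gives $\|A-M\|_2\le\mu\gamma/2$, and so
$$S\delta+\|A-M\|_2\le\mu\gamma .$$

*Eigenvalues.* The Gram matrix (2.2) satisfies
$$\|\Gamma-\mathrm{diag}(p_1,\dots,p_k)\|_F^2\le\delta^2\sum_{l\ne m}p_lp_m\le(S\delta)^2 .$$
By Weyl's inequality, $|\lambda_i(M)-p_i|\le S\delta$ for $i\le k$. For $i>k$ we have $\lambda_i(M)=p_i=0$. A second use of Weyl's inequality gives $|\lambda_i(A)-p_i|\le\mu\gamma$ for all $i$.

*Residuals.* For each $j\le k$,
$$\|Az_j-p_jz_j\|_2=\Big\|\sum_{l\ne j}p_l\langle z_l,z_j\rangle z_l+(A-M)z_j\Big\|_2\le S\delta+\|A-M\|_2\le\mu\gamma .$$

Lemma 1, with $t_i=p_i$, $x=z_j$, $g=\gamma$ and $\eta=\mu\gamma$, now gives $\sin(v_j,z_j)\le\mu/(1-\mu)$. ∎

### 4.3 Proof of Corollary 1

Since $288(2+\varepsilon)^2\ge1152$, we only need to check that $S\delta\le\mu\gamma/2$.

All terms of $E_j$ and $\widetilde E$ are nonnegative. The last two terms of $E_j$ sum to at least $p_1$, and the first term of $\widetilde E$ is at least $p_1$. Conditions 2–4 therefore give $\psi_1\le\mu^2(p_j-p_{j+1})^2/(4p_1^2)$ for every $j\le k$. As $p_2\ge\gamma$, we obtain
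$$\frac{\gamma(k-1)\delta}{p_1}\le\psi_1\le\frac{\mu^2\gamma^2}{4p_1^2}.$$
Hence $S\delta\le2(k-1)p_1\delta\le\mu^2\gamma/2\le\mu\gamma/2$. ∎

## 5 Conclusion and future directions

The recovery guarantee for $k$-synchronization follows from one eigenvalue estimate and one residual estimate. The random model enters only through $\|A-M\|_2$, so the argument extends to any measurement model in which this norm can be bounded.

Two questions are left open. One is whether the condition $S\delta\lesssim\gamma$ can be relaxed for large $k$. The other is how best to treat equal weights $p_l$, where the groups must be separated inside a common eigenspace.

## References

[1] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab., 44 (2016), pp. 2479–2506.

[2] I. Csiszár, *The method of types*, IEEE Trans. Inform. Theory, 44 (1998), pp. 2505–2523.

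[3] M. Cucuringu and H. Tyagi, *An extension of the angular synchronization problem to the heterogeneous setting*, arXiv:2012.14932 (2020); Found. Data Sci., 4 (2022).

[4] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[5] Z. Füredi and J. Komlós, *The eigenvalues of random symmetric matrices*, Combinatorica, 1 (1981), pp. 233–241.

[6] Y. He, G. Reinert, D. Wipf, and M. Cucuringu, *Robust angular synchronization via directed graph neural networks*, ICLR 2024, arXiv:2310.05842.

[7] Y. Seginer, *The expected norm of random matrices*, Combin. Probab. Comput., 9 (2000), pp. 149–166.

[8] Ya. Sinai and A. Soshnikov, *Central limit theorem for traces of large random symmetric matrices with independent matrix elements*, Bol. Soc. Brasil. Mat., 29 (1998), pp. 1–24.

[9] A. Singer, *Angular synchronization by eigenvectors and semidefinite programming*, Appl. Comput. Harmon. Anal., 30 (2011), pp. 20–36.

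[10] H. Weyl, *Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen*, Math. Ann., 71 (1912), pp. 441–479.

## Appendix A: Perturbation analysis

Weyl's inequality [10] states that $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_2$ for all $i$, whenever $X$ and $Y$ are Hermitian matrices of the same size.

*Proof of Lemma 1.* For $i\ne j$ we have $|\lambda_i(A)-t_j|\ge g-\eta$. Expanding $x$ in the basis $v_1,\dots,v_n$,
$$\eta^2\ge\|Ax-t_jx\|_2^2=\sum_i(\lambda_i(A)-t_j)^2|\langle v_i,x\rangle|^2\ge(g-\eta)^2\sin^2(v_j,x).\qquad∎$$

## Appendix B: Spectral norm of the noise

### B.1 Counting walks

Consider closed walks $w_0,w_1,\dots,w_{2q}=w_0$ in the complete graph on $\{1,\dots,n\}$, without loops. Call a walk *good* if no undirected edge is traversed exactly once. The *profile* of a walk consists of its starting point $w_0$ and its visit counts $d_u=\#\{0\le t<2q:w_t=u\}$.

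**Lemma 3.** *For $q\ge1$, at most $(4eq)^q$ good walks of length $2q$ have any given profile.*

*Proof.* Fix the profile and discard the vertices with $d_u=0$. Fix also the number $m_{uv}$ of traversals of each undirected edge, so that
$$\sum_v m_{uv}=2d_u,\qquad \sum_{u<v}m_{uv}=2q .$$
Run the Markov chain that starts at $w_0$ and moves from $u$ to $v$ with probability $m_{uv}/(2d_u)$. It follows every walk having these counts with the same probability. The number of such walks is at most the reciprocal of that probability, namely
$$\frac{\prod_u(2d_u)^{d_u}}{\prod_{u<v}m_{uv}^{m_{uv}}}=(4q)^q\prod_{u<v}\Big(\frac{y_{uv}}{m_{uv}}\Big)^{m_{uv}},\qquad y_{uv}:=\sqrt{\frac{d_ud_v}{q}} .\tag{B.1}$$
Factors with $m_{uv}=0$ are read as $1$.

For $m\ge2$ we have $m^m/m!=\prod_{i=1}^{m-1}(1+1/i)^i\ge2^{m-1}\ge2^{m/2}$. Also $e^x-x\le e^{x^2}$ for $x\ge0$. (This is clear for $x\ge1$, and follows from $e^x\le1+x+x^2$ otherwise.) Taking $x=y/\sqrt2$ gives
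$$1+\sum_{m\ge2}\Big(\frac ym\Big)^m\le1+\sum_{m\ge2}\frac{x^m}{m!}\le e^{y^2/2}\qquad(y\ge0).$$

Now sum the right side of (B.1) over all choices of $m_{uv}\in\{0,2,3,\dots\}$, dropping the other constraints. Since $\sum_ud_u=2q$, we have $\sum_{u<v}d_ud_v\le2q^2$. The total is thus at most
$$(4q)^q\exp\Big(\frac1{2q}\sum_{u<v}d_ud_v\Big)\le(4q)^qe^q .\qquad∎$$

### B.2 Proof of Lemma 2

*Variance.* We have $|\mathbb EH_{ij}|\le\lambda S$. In the three cases of (2.1), the conditional mean of $|R_{ij}|^2$ is at most
$$\big[(1-p_l\lambda)+\lambda(S-p_l)\big]^2,\qquad1+\lambda^2S^2,\qquad\lambda^2S^2,$$
respectively. Using $(a+b)^2\le2a^2+2b^2$ and comparing with (2.3) term by term, we get $\mathbb E|R_{ij}|^2\le2C$.

Put $X=R/(\sqrt2\,\bar\sigma)$ and $\kappa=Cn/\bar\sigma^2$. Then $X_{ii}=0$, $|X_{ij}|\le1$ and $\mathbb E|X_{ij}|^2\le\kappa/n$. We must show that
$$\mathbb P\big(\|X\|_2>12\sqrt\kappa\big)\le2ne^{-\kappa/6}.$$
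The right side exceeds $1$ when $\kappa<1$, so assume $\kappa\ge1$.

*Moments.* Expand $\mathbb E\,\mathrm{tr}X^{2q}$ as a sum over closed walks. The entries above the diagonal are independent and centered, so only good walks contribute.

A good walk on $r+1$ distinct vertices uses at least $r$ distinct edges. Each of its edges contributes a factor of modulus at most $\min\{1,\kappa/n\}$. The walk therefore contributes at most $(\kappa/n)^r$ in modulus.

A profile on $r+1$ vertices is given by the starting point, the other $r$ vertices, and a composition of $2q$ into $r+1$ positive parts. So there are at most
$$n\binom{n-1}r\binom{2q-1}r\le n\,\frac{n^r}{r!}\,2^{2q-1}$$
such profiles. By Lemma 3,
$$\mathbb E\,\mathrm{tr}X^{2q}\le n\,2^{2q-1}(4eq)^q\sum_{r\ge0}\frac{\kappa^r}{r!}=\frac n2\,e^{\kappa}(16eq)^q .$$

*Tail bound.* Take $q=\lfloor\kappa\rfloor$. Since $\|X\|_2^{2q}\le\mathrm{tr}X^{2q}$, Markov's inequality gives
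$$\mathbb P\big(\|X\|_2>12\sqrt\kappa\big)\le\frac n2\,e^\kappa\Big(\frac{eq}{9\kappa}\Big)^q\le\frac n2\,e^\kappa\Big(\frac e9\Big)^{\kappa-1}=\frac{9n}{2e}\Big(\frac{e^2}9\Big)^{\kappa}\le2ne^{-\kappa/6},$$
where the last step uses $\log9>13/6$. ∎
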